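\documentclass[oneside,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title[A short proof of freeness for the $G$-circulant decomposition]
{A Short Proof of Freeness for the $G$-circulant Decomposition of the Partial Transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a finite group and let $X\in M_{|G|}(\cA)$ be free from
$M_{|G|}(\C)$. Arizmendi and Zazueta-Obeso proved that the left
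$G$-circulant components of $X^t$, grouped into inverse pairs, are free, and
that the off-diagonal pairs are $R$-diagonal (for an involution, this means
that the odd cumulants vanish). We give a short proof, consisting of one
identity for matrix units and one induction on the length of a moment. It
uses only the basic properties of scalar free cumulants. It also computes
every joint cumulant of the components, so their distributions follow at the
same time.
\end{abstract}

\maketitle

\section{Introduction}

Let $A_d\in M_d(\C)\otimes M_n(\C)$ be a self-adjoint, unitarily invariant
random matrix with limiting eigenvalue distribution $\mu$, and let
$A_d^\Gamma=(\mathrm{id}\otimes t)(A_d)$ be its partial transpose. For fixed
$n$ and $d\to\infty$, Arizmendi, Nechita and Vargas \cite{ANV} identified the
limiting distribution of $A_d^\Gamma$ as
\begin{equation}\label{eq:ANV}
\mu^\Gamma=(D_{1/n}\mu)^{\boxplus n(n+1)/2}\boxplus
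(D_{-1/n}\mu)^{\boxplus n(n-1)/2},
\end{equation}
where $D_\alpha$ denotes dilation by $\alpha$. By asymptotic freeness
\cite{Voi}, the limit of $A_d$ is modelled by an $n\times n$ matrix $X$ with
non-commuting entries which is free from $M_n(\C)$, and the limit of
$A_d^\Gamma$ by the transpose $X^t$.

Arizmendi and Zazueta-Obeso \cite{AZ} accounted for the free convolutions in
\eqref{eq:ANV} by showing that every group of order $n$ cuts $X^t$ into free
pieces. The purpose of this note is to give a short proof of their theorem.

\subsection*{Historical background}
Partial transposes of Wishart matrices were studied by Aubrun \cite{Aub} and,
with one tensor factor of fixed size, by Banica and Nechita \cite{BN}. In the
Wishart case with $n=2$, Mingo and Popa \cite{MP} found that the diagonal and
off-diagonal parts of $X^t$ are free. Arizmendi and Mingo \cite{AM} extended
this to the cyclic diagonals of $X^t$, for any $n$ and any $X$ free from
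$M_n(\C)$. They also proved a version with amalgamation over the diagonal for
$R$-cyclic matrices, which we do not consider here.

The passage to arbitrary finite groups in \cite{AZ} follows the strategy of
\cite{AM}. Each component of $X^t$ is written as a component of $X$ placed
between two permutation matrices, and these permutation matrices are shown to
be free from the components of $X$. A cumulant of order $r$ is then expanded
by the formula for products as arguments, and the resulting non-crossing
partitions of up to $3r$ points are examined through several inductions and
case distinctions. The distributions of the components require separate
computations.

Closer to our argument is the work of Mingo, Popa and Szpojankowski
\cite[Section 2]{MPS}, where $X$ is a Haar unitary and the group is cyclic.
They start from the Nica--Speicher formula for the cumulants of the entries
of $X$ \cite[Thm.~14.18]{NS}, compute the diagonal-valued cumulants of the
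components, and observe that these are scalar. The last step is an instance
of a principle of Nica, Shlyakhtenko and Speicher \cite[Thm.~3.1]{NSS}, also
used in \cite{ANV}: operator-valued cumulants that preserve a smaller algebra
restrict to the cumulants over that algebra. These ideas motivated our
induction, although it needs none of these results; see
Remark~\ref{rem:origin}.

\subsection*{Main Results}
Let $G$ be a group of order $n$ with identity $e$, and use $G$ to index the
rows and columns of $n\times n$ matrices. Let $(\cA,\varphi)$ be a
non-commutative probability space. We equip $M_n(\cA)$ with
$\Phi=\tr\otimes\varphi$, where $\tr$ is the normalized trace. The
\textbf{left $G$-circulant decomposition} of the transpose of
$X=(x_{h,k})\in M_n(\cA)$ is
\begin{equation}\label{eq:Y}
X^t=\sum_{g\in G}Y_g,\qquad Y_g=\sum_{h\in G}x_{gh,h}\,E_{h,gh},
\end{equation}
where the $E_{h,k}$ are the matrix units. Thus $Y_g$ keeps the entries of
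$X^t$ in the positions $(h,gh)$.

\begin{thm}[{\cite[Thm.~4.5]{AZ}}]\label{thm:main}
Let $G$ be a group of order $n$, and let $X\in M_n(\cA)$ be free from
$M_n(\C)$ with respect to $\Phi$.
\begin{enumerate}
\item The set $\{Y_e\}$ and the sets $\{Y_g,Y_{g^{-1}}\}$, one for each class
$\{g,g^{-1}\}$ with $g\ne e$, are free.
\item For $g\ne e$, the pair $\{Y_g,Y_{g^{-1}}\}$ is $R$-diagonal: if
$g_1,\dots,g_r\in\{g,g^{-1}\}$, then $\kappa_r(Y_{g_1},\dots,Y_{g_r})=0$
unless $r$ is even and $g_{k+1}=g_k^{-1}$ for all $k<r$.
\end{enumerate}
\end{thm}

When $g$ is an involution, (2) says that the odd cumulants of $Y_g$ vanish,
which is how the statement is used in \cite{AZ}; see
Section~\ref{sec:Rdiag}. We do not assume that $X$ is self-adjoint, or that
$\varphi$ is tracial or positive.

We prove the theorem by finding all the joint cumulants. Call a word
$(g_1,\dots,g_r)\in G^r$ \textbf{admissible} if it is $(e,\dots,e)$, or if it
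has even length and the form $(g,g^{-1},\dots,g,g^{-1})$. Put
\[
c(g_1,\dots,g_r)=
\begin{cases}
n^{1-r}&\text{if $(g_1,\dots,g_r)$ is admissible},\\
0&\text{otherwise}.
\end{cases}
\]
Proposition~\ref{prop:cumulants} shows that, under the hypothesis of
Theorem~\ref{thm:main},
\[
\kappa_r(Y_{g_1},\dots,Y_{g_r})=c(g_1,\dots,g_r)\,\kappa_r(X,\dots,X).
\]
Both parts of the theorem, and formula \eqref{eq:ANV}, can be read off from
this identity.

Section~\ref{sec:prelim} collects the facts about free cumulants that we use.
Section~\ref{sec:decomp} proves the identity for matrix units.
Section~\ref{sec:free} contains the induction, the proof of
Theorem~\ref{thm:main} and the distributions of the components.
Section~\ref{sec:wishart} specializes to the Wishart case.

\section{Preliminaries}\label{sec:prelim}

\subsection{Free independence}
Let $(\cB,\Phi)$ be a \textbf{non-commutative probability space}, that is, a
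unital complex algebra with a unital linear functional. Subsets of $\cB$ are
called free when the unital algebras they generate are free. The
\textbf{free cumulants} $\kappa_s$ of Speicher \cite{Spe} are determined by
\begin{equation}\label{eq:mc}
\Phi(z_1\cdots z_N)=\sum_{\pi\in\mathcal{NC}(N)}\
\prod_{\{v_1<\dots<v_s\}\in\pi}\kappa_s(z_{v_1},\dots,z_{v_s}),
\end{equation}
where $\mathcal{NC}(N)$ is the set of non-crossing partitions of
$[N]=\{1,\dots,N\}$. We abbreviate $\kappa_s(z,\dots,z)$ to $\kappa_s(z)$.
We need the following standard criterion.

\begin{thm}[{see \cite[Thm.~11.16]{NS}}]\label{thm:mixed}
Subsets $(S_i)_{i\in J}$ of $\cB$ are free if and only if
$\kappa_s(z_1,\dots,z_s)=0$ whenever $z_k\in S_{i(k)}$ and
$i(1),\dots,i(s)$ are not all equal.
\end{thm}

The cited statement concerns unital subalgebras, so it contains the ``only
if'' part. For the ``if'' part, consider the copies of the $S_i$ in the free
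product of the algebras they generate \cite[Lecture 6]{NS}. They have the
same joint cumulants as the $S_i$, hence the same joint moments, and freeness
depends only on joint moments.

We use \eqref{eq:mc} in a familiar recursive form, obtained by singling out
one block.

\begin{lemma}\label{lem:block}
Let $z_1,\dots,z_N\in\cB$ and fix $p\in[N]$. For
$V=\{v_1<\dots<v_s\}\subseteq[N]$, cut the product at the positions in $V$,
\[
z_1\cdots z_N=w_0\,z_{v_1}\,w_1\,z_{v_2}\cdots w_{s-1}\,z_{v_s}\,w_s,
\]
where an empty product $w_j$ is $1$. Then
\[
\Phi(z_1\cdots z_N)=\sum_{V\ni p}\kappa_s(z_{v_1},\dots,z_{v_s})\,
\Phi(w_1)\cdots\Phi(w_{s-1})\,\Phi(w_0w_s).
\]
\end{lemma}

\begin{proof}
Sort the partitions in \eqref{eq:mc} by the block $V$ containing $p$. To
complete $V$ to a non-crossing partition is to choose, independently, a
non-crossing partition of each gap $\{k:v_j<k<v_{j+1}\}$ and one of the outer
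set $\{k:k<v_1\text{ or }k>v_s\}$. By \eqref{eq:mc}, the sums over these
choices are $\Phi(w_j)$ and $\Phi(w_0w_s)$, respectively.
\end{proof}

\subsection{$R$-diagonal pairs}\label{sec:Rdiag}
Two elements $y,y'$ form an \textbf{$R$-diagonal pair} if all their joint
cumulants vanish, except possibly $\kappa_{2m}(y,y',\dots,y,y')$ and
$\kappa_{2m}(y',y,\dots,y',y)$; see \cite{AM}. The case $y'=y^*$ is the usual
notion of an $R$-diagonal element \cite[Lecture 15]{NS}. For $g\ne g^{-1}$
this is exactly the condition in Theorem~\ref{thm:main}(2).

For an involution $g$, the pair consists of the single element $Y_g$. As in
\cite{AZ}, every word in $Y_g$ then counts as alternating, and the condition
is that the odd cumulants vanish. One cannot treat the two copies of $Y_g$ as
different letters here: that would force $\kappa_2(Y_g)=0$, whereas
$\kappa_2(Y_g)=\kappa_2(X)/n$ by Proposition~\ref{prop:cumulants}.

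\section{Left $G$-circulant decomposition}\label{sec:decomp}

For $g\in G$, let $\cE_g=\{E_{h,gh}:h\in G\}$. Each matrix unit belongs to
exactly one of these sets, and transposition maps $\cE_g$ onto
$\cE_{g^{-1}}$. Since $E_{h,k}XE_{h,k}=x_{k,h}E_{h,k}$, definition
\eqref{eq:Y} becomes
\begin{equation}\label{eq:sandwich}
Y_g=\sum_{a\in\cE_g}aXa.
\end{equation}
This is the expression $X^t=\sum_{h,k}E_{h,k}XE_{h,k}$ from \cite{ANV}, with
its terms grouped by $g$. The next lemma is where admissible words arise.

\begin{lemma}\label{lem:units}
For $s\ge1$ and $g_1,\dots,g_s\in G$,
\[
\sum_{u_1\in\cE_{g_1},\,\dots,\,u_s\in\cE_{g_s}}
\tr(u_1u_2)\tr(u_2u_3)\cdots\tr(u_{s-1}u_s)\;u_1u_s=c(g_1,\dots,g_s)\,I.
\]
For $s=1$, the summand is $u_1^2$.
\end{lemma}

\begin{proof}
For matrix units $u$ and $v$, the trace $\tr(uv)$ is $1/n$ if $v=u^t$ and $0$
otherwise. So only tuples of the form $(u,u^t,u,\dots)$ contribute. There are
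none unless $(g_1,g_2,g_3,\dots)=(g,g^{-1},g,\dots)$ for some $g$, and then
there is one for each $u\in\cE_g$. In that case the sum equals
\begin{align*}
n^{1-s}\sum_{h\in G}E_{h,gh}E_{gh,h}&=n^{1-s}I
&&\text{if $s$ is even},\\
n^{1-s}\sum_{h\in G}E_{h,gh}E_{h,gh}&=n^{1-s}\delta_{g,e}\,I
&&\text{if $s$ is odd}.
\end{align*}
This agrees with the definition of $c$.
\end{proof}

\section{Freeness for the left $G$-circulant decomposition}\label{sec:free}

\subsection{Cumulants of the components}
To make the induction close, we prove along with the cumulant formula that
scalar matrices at the two ends of a product of components can be factored
out of $\Phi$.

\begin{prop}\label{prop:cumulants}
Let $X\in M_n(\cA)$ be free from $M_n(\C)$. Let $r\ge1$, let
$g_1,\dots,g_r\in G$, and put $W=Y_{g_1}\cdots Y_{g_r}$. Then
\begin{align}
\Phi(bWb')&=\tr(bb')\,\Phi(W)\qquad\text{for all }b,b'\in M_n(\C),
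\label{eq:factor}\\
\kappa_r(Y_{g_1},\dots,Y_{g_r})&=c(g_1,\dots,g_r)\,\kappa_r(X).
\label{eq:cumulants}
\end{align}
\end{prop}

\begin{proof}
Identity \eqref{eq:factor} is trivially true for the empty product $W=I$. Let
$r\ge1$, and assume both identities for all words of length $1,\dots,r-1$.

Throughout the proof, $K=\{1=k_1<\dots<k_s\}$ runs over the subsets of $[r]$
that contain $1$. Given $K$, cut $W$ at these positions:
\[
W=Y_{g_{k_1}}W_1\,Y_{g_{k_2}}W_2\cdots Y_{g_{k_s}}W_s.
\]
Each $W_j$ is a product of fewer than $r$ components, possibly empty.

By \eqref{eq:sandwich},
\[
\Phi(bWb')=\sum_{a_1\in\cE_{g_1},\,\dots,\,a_r\in\cE_{g_r}}
\Phi\big(b\,(a_1Xa_1)(a_2Xa_2)\cdots(a_rXa_r)\,b'\big).
\]
Apply Lemma~\ref{lem:block} to each of these products of $3r+2$ factors,
with $p$ the position of the first $X$. Since $X$ is free from $M_n(\C)$,
Theorem~\ref{thm:mixed} leaves only the blocks made entirely of copies of
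$X$. Such a block consists of the copies numbered $k_1,\dots,k_s$, for some
$K$. Fix $K$ and write $u_j=a_{k_j}$. For $k\notin K$, the triple $a_kXa_k$
lies within a single factor $w_j$ of Lemma~\ref{lem:block}, so summing over
$a_k$ turns it back into $Y_{g_k}$. After these summations the factors are
\[
w_0=bu_1,\qquad w_j=u_jW_ju_{j+1}\quad(1\le j<s),\qquad w_s=u_sW_sb'.
\]
Therefore, with each $u_j$ running over $\cE_{g_{k_j}}$,
\begin{align}
\Phi(bWb')
&=\sum_K\kappa_s(X)\sum_{u_1,\dots,u_s}
\Big(\prod_{j=1}^{s-1}\Phi(u_jW_ju_{j+1})\Big)\,\Phi(bu_1u_sW_sb')\notag\\
&=\sum_K\kappa_s(X)\,\Phi(W_1)\cdots\Phi(W_s)\sum_{u_1,\dots,u_s}
\Big(\prod_{j=1}^{s-1}\tr(u_ju_{j+1})\Big)\,\tr(bu_1u_sb')\notag\\
&=\tr(bb')\sum_K c(g_{k_1},\dots,g_{k_s})\,\kappa_s(X)\,
\Phi(W_1)\cdots\Phi(W_s).\label{eq:recursion}
\end{align}
The second equality is \eqref{eq:factor} for the shorter products $W_j$, and
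the third is Lemma~\ref{lem:units}.

Taking $b=b'=I$ shows that the sum in \eqref{eq:recursion} equals $\Phi(W)$,
and this proves \eqref{eq:factor}. On the other hand, Lemma~\ref{lem:block}
applied to $Y_{g_1},\dots,Y_{g_r}$ with $p=1$ gives
\[
\Phi(W)=\sum_K\kappa_s(Y_{g_{k_1}},\dots,Y_{g_{k_s}})\,
\Phi(W_1)\cdots\Phi(W_s).
\]
In these two expressions for $\Phi(W)$, the terms with $K\ne[r]$ agree by the
induction hypothesis. Hence the terms with $K=[r]$ agree too, which is
\eqref{eq:cumulants}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:cumulants}, the cumulant $\kappa_r(Y_{g_1},\dots,Y_{g_r})$
vanishes unless $(g_1,\dots,g_r)$ is admissible. All letters of an admissible
word lie in a single class $\{g,g^{-1}\}$, so Theorem~\ref{thm:mixed} gives
(1). An admissible word with a letter other than $e$ is alternating and of
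even length, which is (2).
\end{proof}

\begin{remark}\label{rem:origin}
Identity \eqref{eq:factor} says that applying $\varphi$ to each entry of $W$
produces the scalar matrix $\Phi(W)I$. It is the elementary form of the
observation, made in \cite{MPS} for diagonal-valued cumulants, that the
relevant operator-valued quantities are scalar. One can also reach
\eqref{eq:cumulants} by computing the cumulants of the entries of $X$ with
\cite[Thm.~14.18]{NS}, assembling them into matrix-valued cumulants, and
descending to $\C$ with \cite[Thm.~3.1]{NSS}. The single computation
\eqref{eq:recursion} takes the place of these three steps and of their
proofs.
\end{remark}

\subsection{Distributions of the components}
The three distributions found in \cite{AZ}, and the distribution
\eqref{eq:ANV} found in \cite{ANV}, now follow by counting admissible words.

\begin{cor}\label{cor:laws}
Let $(\cA,\varphi)$ be a $C^*$-probability space, and let $X\in M_n(\cA)$ be
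self-adjoint, free from $M_n(\C)$, and with distribution $\mu$. For integers
$p,q\ge0$, put
$\nu_{p,q}=(D_{1/n}\mu)^{\boxplus p}\boxplus(D_{-1/n}\mu)^{\boxplus q}$.
Then:
\begin{enumerate}
\item $Y_e$ has distribution $\nu_{n,0}$;
\item $Y_g$ has distribution $\nu_{n/2,\,n/2}$ if $g=g^{-1}\ne e$;
\item $Y_g+Y_{g^{-1}}$ has distribution $\nu_{n,n}$ if $g\ne g^{-1}$;
\item $X^t$ has distribution $\nu_{n(n+1)/2,\,n(n-1)/2}$.
\end{enumerate}
\end{cor}

\begin{proof}
Each of these elements has the form $Y_S=\sum_{g\in S}Y_g$ with
$S=S^{-1}\subseteq G$. It is self-adjoint, because $Y_g^*=Y_{g^{-1}}$ by
\eqref{eq:sandwich}. Let $\varepsilon=1$ if $e\in S$ and $\varepsilon=0$
otherwise. The number of admissible words in $S^r$ is $|S|$ for even $r$ and
$\varepsilon$ for odd $r$. By \eqref{eq:cumulants} and multilinearity,
\[
\kappa_r(Y_S)=\big(p+(-1)^rq\big)\,n^{-r}\kappa_r(X),\qquad
p=\frac{n(|S|+\varepsilon)}2,\quad q=\frac{n(|S|-\varepsilon)}2.
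\]
In all four cases $p$ and $q$ are integers, since $n$ is even in case (2).
The right-hand side is the $r$-th free cumulant of $\nu_{p,q}$.
\end{proof}

\section{Application to Wishart matrices}\label{sec:wishart}

For the limit of a complex Wishart matrix, $X$ is free from $M_n(\C)$ and has
the Marchenko--Pastur distribution $\mathrm{MP}_\lambda$, whose free
cumulants all equal $\lambda$. Formula \eqref{eq:cumulants} then reads
\[
\kappa_r(nY_{g_1},\dots,nY_{g_r})=
\begin{cases}
n\lambda&\text{if $(g_1,\dots,g_r)$ is admissible},\\
0&\text{otherwise}.
\end{cases}
\]
By Corollary~\ref{cor:laws}, $nY_e$ has distribution
$\mathrm{MP}_{n\lambda}$. The element $nY_g$, for $g=g^{-1}\ne e$, is
distributed as the difference of two free $\mathrm{MP}_{n\lambda/2}$
variables, and $n(Y_g+Y_{g^{-1}})$, for $g\ne g^{-1}$, as the difference of
two free $\mathrm{MP}_{n\lambda}$ variables. Whichever group is used, the
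pieces add up to $nX^t$, which is distributed as the difference of two free
Marchenko--Pastur variables with parameters $\lambda n(n+1)/2$ and
$\lambda n(n-1)/2$. This is the law found by Banica and Nechita \cite{BN}.

\begin{thebibliography}{ANV16}

\bibitem[AM21]{AM}
O.~Arizmendi and J.~A. Mingo,
\emph{The cyclic group and the transpose of an $R$-cyclic matrix},
J. Operator Theory \textbf{85} (2021), no.~1, 135--151. arXiv:1911.00158.

\bibitem[ANV16]{ANV}
O.~Arizmendi, I.~Nechita and C.~Vargas,
\emph{On the asymptotic distribution of block-modified random matrices},
J. Math. Phys. \textbf{57} (2016), no.~1. arXiv:1508.05732.

\bibitem[AZ26]{AZ}
O.~Arizmendi and J.~Zazueta-Obeso,
\emph{Freeness for the $G$-circulant decomposition of the partial transpose
of random matrices}, preprint, 2026. arXiv:2609.09648.

\bibitem[Aub12]{Aub}
G.~Aubrun,
\emph{Partial transposition of random states and non-centered semicircular
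distributions},
Random Matrices Theory Appl. \textbf{1} (2012), no.~2, 1250001.

\bibitem[BN13]{BN}
T.~Banica and I.~Nechita,
\emph{Asymptotic eigenvalue distributions of block-transposed Wishart
matrices},
J. Theoret. Probab. \textbf{26} (2013), no.~3, 855--869.

\bibitem[MP19]{MP}
J.~A. Mingo and M.~Popa,
\emph{Freeness and the partial transposes of Wishart random matrices},
Canad. J. Math. \textbf{71} (2019). arXiv:1706.06711.

\bibitem[MPS22]{MPS}
J.~A. Mingo, M.~Popa and K.~Szpojankowski,
\emph{On the partial transpose of a Haar unitary matrix},
Studia Math. \textbf{266} (2022), no.~3. arXiv:2105.04076.

\bibitem[NSS02]{NSS}
A.~Nica, D.~Shlyakhtenko and R.~Speicher,
\emph{Operator-valued distributions. I. Characterizations of freeness},
Int. Math. Res. Not. (2002), no.~29, 1509--1538. arXiv:math/0201001.

\bibitem[NS06]{NS}
A.~Nica and R.~Speicher,
\emph{Lectures on the Combinatorics of Free Probability},
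London Math. Soc. Lecture Note Ser. 335, Cambridge University Press, 2006.

\bibitem[Spe94]{Spe}
R.~Speicher,
\emph{Multiplicative functions on the lattice of non-crossing partitions and
free convolution},
Math. Ann. \textbf{298} (1994), 611--628.

\bibitem[Voi91]{Voi}
D.~Voiculescu,
\emph{Limit laws for random matrices and free products},
Invent. Math. \textbf{104} (1991), 201--220.

\end{thebibliography}

\end{document}
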